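\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\m}{\mathfrak m}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Learning the Optimal Dividend Strategy in a Single Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study de Finetti's dividend problem for an insurer that knows neither its premium rate, nor its volatility, nor the frequency and distribution of its claims. The insurer sees only its own surplus, and it is not restarted after ruin. We determine the smallest possible regret as the discount rate $c$ tends to zero. Let $R$ be the Lundberg exponent, and let the uncertainty about the claims be bounded by an exponential moment of order $\theta$. For $\theta>2R$ the local minimax regret is an explicit constant times $c\ln^3(1/c)$. It thus tends to zero, although the value grows like $1/c$. For $R<\theta\le2R$ it is $c^{2(1-R/\theta)+o(1)}$. One strategy, using no prior information, is optimal in both cases. For $\theta<R$ the regret is an explicit constant times $\ln(1/c)$, and learning brings no gain to leading order. We also obtain the value of information in the diffusion model for general prior densities, and show that the regret cannot vanish when the drift is an unknown function of the state.
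\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 93E35, 93E20, 91G05, 62C20, 60G51.

\section{Introduction}

De Finetti \cite{deF} asked how a firm should pay dividends in order to maximize their expected discounted sum before ruin. For a known surplus law the problem is well understood; see \cite{AT} for diffusions and \cite{APP,AM,Loe} for compound Poisson and L\'evy models. The solution depends on that law, which an insurer has to learn.

Bai, Gamage, Ma and Wang \cite{BGMW} approach this difficulty by reinforcement learning. They pass to the diffusion approximation and prove convergence of an entropy-regularized policy iteration. Their algorithm is trained on batches of trajectories, and they observe that batch learning does not sit naturally with an infinite horizon. An operating insurer has just one trajectory, and a bad estimate can end it. The motivation of the present paper is to find out how much such an insurer must lose by not knowing the law of its claims.

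Earlier work treats parts of this question. The Bayesian dividend problems in \cite{DeA,LST} have one trajectory and ruin, with a Brownian surplus whose drift takes finitely many known values. The optimal barrier is estimated from a record of the uncontrolled surplus in \cite{SS}, and approximated from a few moments in \cite{GSS}. Reinforcement learning with hidden regimes is studied in \cite{GLH}. Regret bounds for learning a reflecting barrier are proved in \cite{CST,PYY}, in problems without ruin. In particular, \cite{PYY} obtains regret $O(\ln T)$ over a horizon $T$ for Brownian motion. To our knowledge, no regret rate was known for the dividend problem along one trajectory, even for Brownian motion with an unknown constant drift.

We answer the question, for small $c$, in the Cram\'er--Lundberg model with an optional Brownian component and a nonparametric claim distribution. Put $L=\ln(1/c)$, let $\psi$ be the Laplace exponent of the surplus, and let $\phi$ be the survival probability without dividends. Theorem \ref{main} gives the local minimax regret as
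\[
\begin{cases}
\dfrac{2\phi\,\psi(-2R)}{R^3\,\psi'(-R)^2}\;cL^3, & \theta>2R,\\[3mm]
c^{\,2(1-R/\theta)+o(1)}, & R<\theta\le 2R,\\[1mm]
2\phi\,(1/\theta-1/R)\,L, & \theta<R .
\end{cases}
\]
This is the total loss of money over the life of the firm, with no normalization.

Two features separate the problem from the usual ones in adaptive control. First, under the optimal barrier ruin occurs at a rate of order $c^2$, while the effective lifetime is $1/c$. The insurer must therefore tune the frequency of an event that it will almost certainly not observe. The three regimes measure how well this extrapolation can be done. Second, the loss is very asymmetric. Excess reserve costs only interest, whereas the cost of a shortfall is exponential in its size. We use the fact that the empirical Lundberg exponent is sub-Gaussian in the dangerous direction under a second moment condition. Errors in the other direction are controlled by discarding the two largest claims.

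Several of our tools are classical. The regret identity comes from the verification argument with scale functions \cite{APP}. The empirical Lundberg exponent, its asymptotic variance and the role of the moment of order $2R$ are due to Grandell \cite{Gra}. Discarding a few extreme terms is an old device \cite{Mori}. The lower bounds use Le Cam's local asymptotic method \cite{vdV}, summation over logarithmic scales as in universal coding \cite{Ris}, and rare atoms as in mean estimation \cite{DLLO}. Unlike \cite{BGMW}, we put no bound on the dividend rate. We assume that the surplus is observed continuously.

In \S2 we formulate the problem and state the main theorem. In \S3 we find the cost of paying a dividend at the wrong reserve level. The learning strategy is built in \S4 and evaluated in \S5, and \S6 contains the lower bounds. In \S7 we return to the diffusion model. Two analytic proofs are given in the Appendix.

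\section{Preliminaries and Problem Formulation}

A {\it model} is a triple $\m=(p,\sigma,\nu)$, where $\sigma\ge0$, $\nu$ is a finite measure on $(0,\infty)$, $(\sigma,\nu)\neq(0,0)$, and $\mu:=p-\int z\,\nu(dz)>0$. The cumulative earnings are
\[
Y_t=pt+\sigma B_t-\sum_{i\le N_t}Z_i ,
\]
where $B$ is a Brownian motion and the sum is an independent compound Poisson process with L\'evy measure $\nu$. The diffusion model is the case $\nu=0$. We write $\bar\nu(z)=\nu((z,\infty))$ and
\[
\psi(s)=ps+\frac{\sigma^2s^2}{2}+\int(e^{-sz}-1)\,\nu(dz),\qquad M_\theta(\m)=\int e^{\theta z}\,\nu(dz).
\]
The {\it Lundberg exponent}, when it exists, is the number $R>0$ with $\psi(-R)=0$.

The initial capital $x>0$ is fixed throughout. Let $S_t=\{x+Y_s\ge0\text{ for all }s\le t\}$, $S=\bigcap_tS_t$ and $\phi=\P(S)>0$. By Lundberg's inequality \cite{AA}, if $r>0$ and $\psi(-r)\le0$, then the ruin probability from capital $y$ is at most $e^{-ry}$. Together with the Markov property and with time reversal, respectively, this gives
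\begin{equation}\label{lund}
\P(S_t\setminus S)\le e^{t\psi(-R/2)},\qquad \E\sup_{s\le t}Y_s\le\mu t+1/R .
\end{equation}

\begin{defn}
A strategy is a measurable nonanticipating map from the path of $Y$ and an independent random seed to a nondecreasing right-continuous path $D$ with $D_{0-}=0$. With $X=x+Y-D$ and $\tau=\inf\{t\ge0:X_t<0\}$, we require $D_t=D_{t\wedge\tau}$ and $\Delta D_t\le(X_{t-}+\Delta Y_t)^+$.
\end{defn}

A strategy may depend on $x$ and $c$. Its payoff, the value and the {\it regret} are
\[
J(D,\m)=\E\int_{[0,\infty)}e^{-ct}dD_t,\qquad V(\m)=\sup_DJ(D,\m),\qquad \cR(D,\m)=V(\m)-J(D,\m).
\]
We measure the difficulty of learning near a reference model $\m_0=(p_0,\sigma,\nu_0)$. Quantities attached to a model carry its subscript.

\begin{assum}\label{ass}
The model $\m_0$ has a Lundberg exponent $R_0$, and $M_r(\m_0)<\infty$ for some $r>R_0$. The number $\theta>0$ satisfies $M_\theta(\m_0)<\infty$.
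\end{assum}

Let $\cN=\cN(\theta,\delta)$ be the set of models $(p,\sigma,\nu)$ with
\[
|p-p_0|+\int e^{\theta z}\,|\nu-\nu_0|(dz)\le\delta .
\]
We keep $\sigma$ fixed because the quadratic variation reveals it at once. Define
\[
\cR^*=\inf_D\sup_{\m\in\cN}\cR(D,\m),\qquad \kappa=\frac{2\psi(-2R)}{R^3\psi'(-R)^2},\qquad L=\ln\frac1c,\qquad \Lambda=L^{11/10}.
\]
We write $\operatorname{Lim}F=l$ if both $\liminf_{c\to0}F$ and $\limsup_{c\to0}F$ tend to $l$ as $\delta\to0$. Our main result is the following.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold.

(i) If $\theta>2R_0$, then $\operatorname{Lim}\,\cR^*/(cL^3)=\phi_0\kappa_0$.

(ii) If $R_0<\theta\le2R_0$, then $\operatorname{Lim}\,\ln\cR^*/\ln c=2(1-R_0/\theta)$.

(iii) If $\theta<R_0$, then $\operatorname{Lim}\,\cR^*/L=2\phi_0(1/\theta-1/R_0)$.

\noindent The limits in (i) and (ii) are attained by the nonrandomized strategy $\hat D$ of \S4, which does not depend on $\m_0$, $\theta$ or $\delta$. The limit in (iii) is attained by a barrier that depends on $\theta$ and ignores the data.
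\end{thm}

The upper bounds are Theorems \ref{up1} and \ref{up2}, and the lower bounds are Theorems \ref{low1} and \ref{low2}. In (ii) we determine only the exponent, and we do not treat $\theta=R_0$.

From now on Assumption \ref{ass} is in force, $\delta$ is small, and $c$ is small given $\delta$. The letter $C$ denotes constants independent of $c$, of time, and of the model in the class considered. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $c\to0$ and are uniform in the same sense.

\section{The Value Function and Its Asymptotics}

Let $\Phi>0$ solve $\psi(\Phi)=c$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-c)$ for $s>\Phi$. All derivatives in $y$ are right derivatives. We recall some standard facts (see \cite{KKR} and \cite[Chapter 8]{Kyp}). The function $W$ is increasing and log-concave on $(0,\infty)$, and
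\begin{equation}\label{gen}
\frac{\sigma^2}2W''(y)+pW'(y)+\int[W(y-z)-W(y)]\,\nu(dz)=cW(y),\qquad y\ge0 .
\end{equation}
If $\sigma>0$, then $W\in C^2[0,\infty)$, $W(0)=0$ and $W'(0)=2/\sigma^2$. If $\sigma=0$, the first term is absent, $W$ is locally Lipschitz on $[0,\infty)$, and $W(0)=1/p$. Moreover,
\begin{equation}\label{ess}
W(y)=\frac{e^{\Phi y}(1-\Psi(y))}{\psi'(\Phi)},\qquad \phi\le\mu W(x)\le\phi e^{cx/\mu},
\end{equation}
where $\Psi(y)$ is the ruin probability from capital $y$ in the model with exponent $\psi(\cdot+\Phi)-c$. Finally, the survival probability has Laplace transform $\mu/\psi$ as a function of the capital. By the continuity theorem it depends continuously on the model.

From \eqref{gen} and from log-concavity, respectively, we get for $0\le y\le y'$
\begin{equation}\label{small}
W'(y)\ge\frac2{\sigma^2}e^{-2py/\sigma^2}\ \text{ if }\sigma>0,\qquad W'(y)\ge\frac{W'(y')}{pW(y')}\ \text{ if }\sigma=0 .
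\end{equation}
By \eqref{gen} and \eqref{ess}, $W'$ is lower semicontinuous on $[0,\infty)$ and tends to infinity. We can thus define
\[
w=\min_{y\ge0}W'(y),\qquad g(y)=\frac{W'(y)}{w}-1,\qquad a=\frac{\Phi}{\psi'(\Phi)} .
\]
For a strategy $D$ and $v>0$, put
\[
T_v=\inf\{t:D_t\ge v\},\qquad \ell_v=x+Y_{T_v}-v .
\]
Thus the $v$-th unit of dividend is paid at time $T_v$ and at reserve level $\ell_v\ge0$. Terms containing the factor $e^{-cT_v}$ are zero when $T_v=\infty$. In particular, $J=\int_0^\infty\E e^{-cT_v}dv$.

\begin{prop}\label{ident}
We have $V\le W(x)/w$, and the barrier strategy at a level $b\ge x$ earns $W(x)/W'(b)$. If $W'$ has a minimizer in $[x,\infty)$, then $V=W(x)/w$ and every strategy satisfies
\begin{equation}\label{reg}
\cR(D,\m)\ge\int_0^\infty\E\big[e^{-cT_v}g(\ell_v)\big]dv,
\end{equation}
with equality if $X$ is bounded by a constant before ruin.
\end{prop}

\begin{proof}
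By It\^o's formula and \eqref{gen}, the process
\[
e^{-c(t\wedge\tau)}W(X_{t\wedge\tau})+\int_0^{D_t}e^{-cT_v}W'(\ell_v)\,dv
\]
is a nonnegative local martingale starting at $W(x)$. For $\sigma=0$ we use the chain rule for paths of finite variation. It applies because the continuous part of $dX$ does not charge the times at which $X$ lies in the countable set of kinks of $W$. Also $W(X_\tau)=0$ on $\{\tau<\infty\}$, since for $\sigma=0$ ruin can occur only by a claim.

Hence $W(x)\ge\int_0^\infty\E[e^{-cT_v}W'(\ell_v)]dv$. If $X$ is bounded before ruin, the process is a martingale and equality holds. A barrier at $b\ge x$ has $\ell_v\equiv b$. All the assertions follow.
\end{proof}

To describe $g$, suppose that $\theta>R_0$ and fix $\gamma\in(R_0,\theta)$. For triples with the same $\sigma$, set
\[
d(\m_1,\m_2)=|p_1-p_2|+|\bar\nu_1(0)-\bar\nu_2(0)|+\int_0^\infty e^{\gamma z}|\bar\nu_1(z)-\bar\nu_2(z)|\,dz .
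\]
Since $\psi(s)/s=p+\sigma^2s/2-\int_0^\infty e^{-sz}\bar\nu(z)dz$, we have
\begin{equation}\label{dpsi}
|\psi_1(s)-\psi_2(s)|\le|s|\,d(\m_1,\m_2),\qquad \operatorname{Re}s\ge-\gamma .
\end{equation}
Let $\cM=\{\m:d(\m,\m_0)\le2\delta_0\}$, and define
\[
\cE(\xi)=\xi+\frac{e^{-R\xi}-1}{R},\qquad \eta(\m)=\min\big\{c^{2\gamma/R-2},\ (1+M_\theta(\m))^3c^{2\theta/R-2}\big\}.
\]

\begin{prop}\label{shape}
For every $\gamma$ close enough to $R_0$ there is $\delta_0>0$ such that each $\m\in\cM$ is a model with $R_0/2\le R\le(R_0+\gamma)/2$, and there are numbers $b^\circ=b^\circ(\m,c)$ with the following properties.

(a) The functions $R$ and $b^\circ-2L/R$ are bounded and Lipschitz on $(\cM,d)$, uniformly in $c$. Also $w=c\mu^{-2}(1+O(cL))$.

(b) With $\xi=y-b^\circ$,
\begin{equation}\label{linex}
g(y)=\frac c\mu\big[(1+o(1))\,\cE(\xi)+O(\eta)\big],\qquad \sqrt L\le y\le\Lambda .
\end{equation}
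Moreover, $1\le g(y)\le Cc\,\cE(\xi)$ for $0\le y\le\sqrt L$, and $g(y)\ge c\Lambda/(2\mu)$ for $y\ge\Lambda$.

(c) Every minimizer of $W'$ is within $C\eta^{1/2}$ of $b^\circ$.
\end{prop}

\begin{proof} See the Appendix. \end{proof}

In particular, \eqref{reg} applies on $\cM$, and $cV=\mu\phi+o(1)$. The proposition allows $\nu$ to have atoms, so we can apply it to empirical measures.

\section{Policy Update}

At time $t>0$ the insurer knows $\sigma$ and the past claims. Let
\[
\hat p_t=\frac1t\Big(Y_t+\sum_{i\le N_t}Z_i\Big),
\]
and let $\hat\nu_t$ put mass $1/t$ at each claim observed by time $t$, {\it except the two largest}. If $\hat\m_t=(\hat p_t,\sigma,\hat\nu_t)$ is a model, it has a Lundberg exponent $\hat R_t$ and a scale function $\hat W_t$. In this case, let $\hat b_t$ be the smallest minimizer of $\hat W_t'$ on $[(2L/\hat R_t-\sqrt{\ln L})^+,\infty)$, and put
\begin{equation}\label{bt}
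b_t=\min\{\Lambda,\ \hat b_t+\Lambda^2/t\}.
\end{equation}
Otherwise, and for $t=0$, put $b_t=\Lambda$. The term $\Lambda^2/t$ is a safety margin.

\begin{defn}
The strategy $\hat D$ pays out everything above the barrier $b_{k^2}$ during the period $[k^2,(k+1)^2)$, $k=0,1,\dots$, until ruin.
\end{defn}

Suppose that $\theta>R_0$, and take $R_0<\gamma<\gamma'<\theta$ with $\gamma$ as in Proposition \ref{shape}. The true model $\m$ ranges over $\cN$, so $d(\m,\m_0)\le\delta_0$ for small $\delta$. Put
\[
d_t=d(\hat\m_t,\m),\qquad \e_t=t^{-\min\{1/2,\,1-\gamma'/\theta\}},\qquad U_t=(1/R-1/\hat R_t)^+,
\]
with $U_t=0$ if $\hat\m_t$ is not a model. We write $\|\cdot\|_q$ for the norm of $L^q(\P)$.

\begin{lem}\label{trim}
For $t\ge1$ we have $\|d_t\|_3\le C\e_t$ and $\|M_\theta(\hat\m_t)\|_3\le C$.
\end{lem}

\begin{proof}
Let $f$ be nondecreasing with $0\le f(z)\le e^{rz}$, where $0<r\le\theta$. We claim that
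\begin{equation}\label{fbound}
\Big\|\int f\,d(\hat\nu_t-\nu)\Big\|_3\le Ct^{-\min\{1/2,\,1-r/\theta\}} .
\end{equation}
Split the claims at $z_t=\theta^{-1}\ln t$. The compensated sum of $f(Z_i)$ over $Z_i\le z_t$ has fourth moment
\[
3\Big(t\int_{z\le z_t}f^2d\nu\Big)^2+t\int_{z\le z_t}f^4d\nu\le Ct^{\max\{2,\,4r/\theta\}} .
\]
Deleting two of its terms changes it by at most $2t^{r/\theta}$. Next, let $f_1\ge f_2\ge\cdots$ be the values of $f$ at the claims above $z_t$. Omitting any two of them leaves a sum of at least $\sum_{i\ge3}f_i$. Hence, by the formula for Poisson factorial moments,
\[
\E\Big(\sum_{i\ge3}f_i\Big)^3\le\E\sum_{i,j,k\text{ distinct}}f_if_jf_k=\Big(t\int_{z>z_t}f\,d\nu\Big)^3\le Ct^{3r/\theta}.
\]
The last inequality also bounds the compensator of the large claims. Dividing by $t$ gives \eqref{fbound}.

The choice $f(z)=e^{\theta z}$ proves the second assertion. The choice $f=e^{\gamma'y}\1_{(y,\infty)}$ gives $\|\hat\nu_t((y,\infty))-\bar\nu(y)\|_3\le Ce^{-\gamma'y}\e_t$ for $y\ge0$. Since $\hat p_t-p=\sigma B_t/t$, Minkowski's inequality proves the first assertion.
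\end{proof}

Overestimating $R$ leads to a barrier that is too low. This error has much lighter tails.

\begin{lem}\label{oneside}
For $u>0$ and $t\ge1$ we have $\P(U_t>u)\le C_ue^{-t/C_u}$. If $\theta>2\gamma'$, then $\P(U_t>u)\le Ce^{-tu^2/C}$.
\end{lem}

\begin{proof}
Since $U_t\le\min\{1/R,(\hat R_t-R)^+/R^2\}$, it suffices to prove these bounds for $\P(\hat R_t>r)$, where $r=R+u$ and $u\le\gamma'-\gamma$. On this event $\hat\psi_t(-r)<0$, whereas $\psi(-r)\ge u/C$ by convexity. For $\zeta\ge0$, put $f(z)=(e^{rz}-1)\1_{\{z\le\zeta\}}$ and
\[
Q=-r\sigma B_t+\sum_{i\le N_t}f(Z_i)-t\int f\,d\nu .
\]
Then
\[
\hat\psi_t(-r)-\psi(-r)\ge Q/t-Ce^{-(\theta-r)\zeta}-2e^{r\zeta}/t .
\]
As $f\ge0$, the inequality $e^{-y}-1+y\le y^2/2$ for $y\ge0$ yields
\[
\E e^{-sQ}\le\exp\Big\{\frac{ts^2}2\Big(r^2\sigma^2+\int f^2d\nu\Big)\Big\},\qquad s\ge0 .
\]
For the first assertion, take $\zeta$ large depending on $u$ and apply Chernoff's bound. For the second, take $\zeta=z_t$. Then $\int f^2d\nu\le C$, and the two deterministic terms are at most $Ct^{-1/2}$. Chernoff's bound applies when $u\sqrt t$ is large, and otherwise the assertion holds by enlarging $C$.
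\end{proof}

\section{Policy Evaluation --- Upper Bounds on the Regret}

We now combine the two preceding sections.

\begin{thm}\label{up1}
(a) If $\theta>2R_0$, then for small $\delta$ we have $\cR(\hat D,\m)\le(\phi\kappa+o(1))cL^3$, uniformly on $\cN$.

(b) If $R_0<\gamma'<\theta\le2R_0$, then for small $\delta$ we have $\cR(\hat D,\m)\le c^{2(1-\gamma'/\theta)-o(1)}$, uniformly on $\cN$.
\end{thm}

\begin{proof}
In case (a) choose $\gamma'<\theta/2$, so that $\e_t=t^{-1/2}$. Put $\xi_t=b_t-b^\circ(\m)$.

{\it Step 1: decomposition.} By Proposition \ref{shape}(b) and Taylor's formula, for $0\le y\le\Lambda$ and $\xi=y-b^\circ$,
\begin{equation}\label{gup}
g(y)\le Cc\,(\cE(\xi)+\eta),\qquad g(y)\le\frac c\mu\Big[(1+o(1))\frac{R\xi^2}2+C(\xi^-)^{5/2}e^{R\xi^-}+C\eta\Big].
\end{equation}
Under $\hat D$ the reserve is at most $\Lambda$, so \eqref{reg} is an equality. At time $k^2$, $k\ge1$, a lump sum of at most $\Lambda$ may be paid, at levels between $b_{k^2}$ and $b_{(k-1)^2}$. All other dividends of that period are paid at level $b_{k^2}$, and only on $S_{k^2}$. Their total is at most the maximum of $Y_s-Y_{k^2}$ over the period, which is independent of the past. Using \eqref{lund}, \eqref{gup} and the convexity of $\cE$, we obtain
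\begin{equation}\label{dec}
\cR(\hat D,\m)\le\sum_{k\ge0}e^{-ck^2}\Big\{(2k+1)\mu\,\E[\1_{S_{k^2}}g(b_{k^2})]+Cc\Lambda\big(\E\cE(\xi_{k^2})+\eta\big)\Big\}.
\end{equation}
The term $k=0$ is $O(c\Lambda^2)$, which is negligible in both cases.

{\it Step 2: the error of the barrier.} For $t\ge1$, let $G_t=\{d_t\le\delta_0\}$. On this event $\hat\m_t\in\cM$. Put $\hat\eta_t=\eta(\hat\m_t)$ on $G_t$ and $\hat\eta_t=0$ elsewhere, and let $\bar\eta=c^{2\theta/\gamma-2}$. Then $\hat\eta_t\le1$, and $\eta+\E\hat\eta_t\le C\bar\eta$ by Lemma \ref{trim}.

On $G_t$, Proposition \ref{shape}(a),(c) shows that $\hat b_t$ is a global minimizer of $\hat W_t'$ and that
\begin{equation}\label{berr}
\hat b_t-b^\circ=2L(1/\hat R_t-1/R)+O(d_t+\hat\eta_t^{1/2}).
\end{equation}
Off $G_t$ we have $d_t>\delta_0$, and $-CL\le\xi_t\le\Lambda$ holds always. Therefore, on the whole space,
\begin{equation}\label{xipm}
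\xi_t^+\le C(\Lambda d_t+\hat\eta_t^{1/2})+\Lambda^2/t,\qquad \xi_t^-\le C(Ld_t+\hat\eta_t^{1/2}).
\end{equation}
The lower limit in the definition of $\hat b_t$ also gives
\[
\xi_t^-\le\big(2LU_t+\sqrt{\ln L}+C-\Lambda^2/t\big)^+,
\]
and $\xi_t^-=0$ for $t\le\Lambda$.

In case (a), Lemma \ref{oneside} gives $\E e^{12RLU_t}\le Ce^{CL^2/t}$, and the safety margin absorbs this factor. In case (b), for $t\ge\Lambda$ and any fixed $u>0$, it gives $\E e^{12RLU_t}\le e^{12RLu}+C_ue^{12L-\Lambda/C_u}$. Thus $\Xi:=\sup_t\|e^{R\xi_t^-}\|_6$ satisfies
\begin{equation}\label{expm}
\Xi\le L^{o(1)}\ \text{ in case (a)},\qquad \Xi\le c^{-o(1)}\ \text{ in case (b)}.
\end{equation}
Where $Ld_t\le\hat\eta_t^{1/2}$, we have $\xi_t^-\le C\hat\eta_t^{1/2}\le C$. Elsewhere $\xi_t^-\le CLd_t$. By H\"older's inequality and Lemma \ref{trim},
\begin{equation}\label{hold}
\E\big[(\xi_t^-)^je^{R\xi_t^-}\big]\le C\bar\eta+C(L\e_t)^j\,\Xi,\qquad j\in\{2,5/2\}.
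\end{equation}

{\it Step 3: case (b).} We have $\cE(\xi)\le R\xi^2e^{R\xi^-}/2$. So \eqref{xipm}--\eqref{hold} give $\E\cE(\xi_t)\le c^{-o(1)}\e_t^2+C\bar\eta$. Here $\e_t^2=t^{-\beta}$ with $\beta=2(1-\gamma'/\theta)<1$, and $\bar\eta\le c^\beta$. By \eqref{dec},
\[
\cR(\hat D,\m)\le c^{1-o(1)}\sum_{k\ge1}e^{-ck^2}k\,(k^{-2\beta}+c^\beta)\le c^{\beta-o(1)} .
\]

{\it Step 4: case (a), early periods.} Since $\cE(\xi)\le\xi^++e^{R\xi^-}/R$, we have
\[
\E\cE(\xi_{k^2})\le L^{o(1)}+C\min\{\Lambda,\ \Lambda/k+\Lambda^2/k^2\}.
\]
The terms of \eqref{dec} with $1\le k\le L^{5/4}$ therefore contribute at most
\[
CcL^{5/4}\big(L^{5/4+o(1)}+\Lambda\ln L+\Lambda^{3/2}\big)=O(cL^{29/10}).
\]

{\it Step 5: case (a), late periods.} Let $t\ge L^{5/2}$. The centered L\'evy process
\[
Q_t=-R\sigma B_t+\sum_{i\le N_t}(e^{RZ_i}-1)-t\int(e^{Rz}-1)\,\nu(dz)
\]
has variance per unit time
\begin{equation}\label{var}
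\sigma^2R^2+\int(e^{Rz}-1)^2\nu(dz)=\psi(-2R)-2\psi(-R)=\psi(-2R).
\end{equation}
The variables $\hat\psi_t(-R)$ and $Q_t/t$ differ only through the discarded claims. Since $\E\max_ie^{2RZ_i}\le(tM_\theta)^{2R/\theta}$, their distance in $L^2(\P)$ is $o(t^{-1/2})$.

On $G_t$, Taylor's formula, \eqref{dpsi} and Cauchy's estimates give
\[
\hat R_t-R=\hat\psi_t(-R)/\psi'(-R)+O(d_t^2).
\]
By Lemma \ref{trim}, $\|d_t^2\1_{G_t}\|_2+\P(G_t^c)^{1/2}\le Ct^{-3/4}$. Both $\Lambda t^{-3/4}$ and $\Lambda^2/t$ are $o(L/\sqrt t)$. Hence \eqref{berr} implies
\[
|\xi_t|\le\frac{2L}{R^2|\psi'(-R)|}\frac{|Q_t|}t+r_t,\qquad \|r_t\|_2\le o(L/\sqrt t)+C\bar\eta^{1/2}.
\]
By independence of increments and \eqref{lund},
\[
\E[\1_{S_t}Q_t^2]\le\E[\1_{S_{\sqrt t}}Q_t^2]\le\psi(-2R)\big(\sqrt t+t\,\P(S_{\sqrt t})\big)=(\phi+o(1))\psi(-2R)\,t .
\]
Also $(L/\sqrt t)^{5/2}\,\Xi=o(L^2/t)$ and $\bar\eta\le c^2$. Now \eqref{gup} and \eqref{hold} give
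\[
\mu\,\E[\1_{S_t}g(b_t)]\le c\big[(\phi\kappa+o(1))L^2/t+CLc^2\big],\qquad \E\cE(\xi_t)\le C(L^2/t+c^2).
\]
We insert these bounds in \eqref{dec}. The terms with $c^2$ contribute $O(Lc^2)$. Since
\[
\sum_{k>L^{5/4}}e^{-ck^2}\,\frac{2k+1+C\Lambda}{k^2}=(1+o(1))L,
\]
the other terms contribute $(\phi\kappa+o(1))cL^3$. This proves (a).
\end{proof}

As $\delta\to0$, $\phi\kappa\to\phi_0\kappa_0$ uniformly on $\cN$ in case (a), and $\gamma'$ can be taken arbitrarily close to $R_0$ in case (b). This proves the upper bounds in Theorem \ref{main}(i),(ii).

\begin{thm}\label{up2}
Let $\theta<R_0$ and $\bar y=2L/\theta$. Let $D$ use a constant barrier drawn uniformly from $[\bar y,\bar y+1]$. For each $\e\in(0,1)$ and small $\delta$, uniformly on $\cN$,
\[
\cR(D,\m)\le(\phi+o(1))\Big(\frac2\theta-\frac{2-\e}{R_0}\Big)L .
\]
\end{thm}

\begin{proof}
On $\cN$ we have $\psi(-\theta)<0$, $\Phi=c/\mu+O(c^2)$ and $\psi'(\Phi)=\mu+O(c)$. By convexity $\psi(\Phi-\theta)\le c$, so $\Psi(y)\le e^{-\theta y}$. Hence \eqref{ess} gives
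\begin{equation}\label{wup}
w\le W(\bar y+1)-W(\bar y)\le a(1+\Phi\bar y+Cc).
\end{equation}
By Jensen's inequality, $J(D,\m)\ge W(x)/(W(\bar y+1)-W(\bar y))$.

We next bound $w$ from below. Put $y_1=(2-\e)L/R_0$, and fix $r>R_0$ with $r(2-\e)/R_0<2-\e/2$. By the Cram\'er--Lundberg asymptotics \cite{AA}, the ruin probability of $\m_0$ at some $y_2>0$ exceeds $e^{-ry_2}$. By continuity, $\Psi(y_2)\ge e^{-ry_2}$ on $\cN$ for small $\delta$ and $c$. The strong Markov property gives $\Psi(y+y')\ge\Psi(y)\Psi(y')$, and so $\Psi(y)\ge e^{-r(y+y_2)}$ for all $y\ge0$.

The function $n=W'/W-\Phi=-\Psi'/(1-\Psi)$ is nonnegative and nonincreasing. Since $\Psi(\bar y)\le c^2$, it follows that $\Psi(y)\le c^2+\bar y\,n(y)$. In particular,
\[
n(x)\ge1/(CL),\qquad n(y)\ge c^{2-\e/2}/(CL)\quad\text{for }y\le y_1 .
\]
For $y\ge x$ we have $1-\Psi(y)\ge1-e^{-\theta x}$, and thus
\[
W'(y)=ae^{\Phi y}(1-\Psi(y))\Big(1+\frac{n(y)}\Phi\Big)\ge a(1+\Phi y)\Big(1-c^2+\frac{n(y)}{Cc}\Big)\ge a(1+\Phi y_1-2c^2).
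\]
For $y<x$, \eqref{small} gives $W'(y)\ge1/(CL)$, which is larger still. By Proposition \ref{ident},
\[
\cR(D,\m)\le\frac{W(x)}a\big(\Phi(\bar y-y_1)+Cc\big).
\]
Finally, $W(x)\Phi/a=\phi+o(1)$ by \eqref{ess}.
\end{proof}

\section{Lower Bounds on the Regret}

In view of \eqref{reg} and \eqref{linex}, each level $\ell_v$ can be read as an estimator of $b^\circ$. We shall show that it can use only about $v/\mu$ units of observation time.

Let $f$ be a bounded measurable function and $f_0\in\mathbb R$. For $u$ in a compact interval $\mathcal U$, put
\[
\m_u=\big(p_0-u\sigma^2f_0,\ \sigma,\ (1+uf)\nu_0\big),\qquad I_u=\sigma^2f_0^2+\int\frac{f^2}{1+uf}\,d\nu_0 .
\]
Assume that $1+uf\ge1/2$ and $I_u>0$, and that each $\m_u$ is a model with $2R_u<\theta$. Write $\dot R_u=dR_u/du$.

\begin{thm}\label{low1}
For every probability density $\pi$ on $\mathcal U$ and all strategies $D=D^c$,
\begin{equation}\label{bayes}
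\liminf_{c\to0}\frac1{cL^3}\int\cR(D,\m_u)\,\pi(u)du\ge\int\frac{2\phi_u\dot R_u^2}{R_u^3I_u}\,\pi(u)du .
\end{equation}
Consequently, if $\theta>2R_0$, then $\liminf_{c\to0}\cR^*/(cL^3)\ge\phi_0\kappa_0$ for every $\delta>0$.
\end{thm}

\begin{proof}
We may work along a sequence on which the lower limit is attained and finite. Passing to a subsequence, $\cR(D,\m_u)\to0$ for $\pi$-a.e.\ $u$. Proposition \ref{shape} applies with each $\m_u$ as reference model. By compactness, \eqref{reg} holds for all $u$ when $c$ is small.

In \eqref{reg}, substitute $v=c^{-\alpha}$ with $0<\alpha<1$, so that $dv=Lv\,d\alpha$. By Fatou's lemma, it suffices to show for each fixed $\alpha$ that the right side of \eqref{bayes} is at most
\begin{equation}\label{goal}
\liminf\int\E_u\Big[e^{-cT_v}\frac{v\,g_u(\ell_v)}{cL^2}\Big]\pi(u)du .
\end{equation}

{\it Step 1: removing the discount.} Fix $u$ with $\cR(D,\m_u)\to0$. Let $\bar\tau$ be the ruin time without dividends, and put $\bar D_t=x+\sup_{s\le t\wedge\bar\tau}Y_s\ge D_t$. By the law of large numbers and \eqref{lund}, $c^2\E_u\int_0^\infty e^{-ct}\bar D_tdt\to\mu_u\phi_u$. This is also the limit of $cJ$, so
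\[
c^2\,\E_u\int_0^\infty e^{-ct}(\bar D_t-D_t)\,dt\to0 .
\]
On $S\cap\{T_v>\e/c\}$ we have $\bar D_t-D_t\ge Y_t-v$ for $t\le\e/c$. Moreover, $c^2\int_0^{\e/c}e^{-ct}(Y_t-v)dt$ tends a.s.\ to a positive constant. Hence $\P_u(S\cap\{T_v>\e/c\})\to0$ for every $\e>0$.

Fix $n\ge1$. It follows that \eqref{goal} is at least $\liminf\int\varphi_c(u)\pi(u)du$, where
\[
\varphi_c(u)=\E_u\Big[\1_S\min\Big\{n,\frac{v\,g_u(\ell_v)}{cL^2}\Big\}\Big],
\]
and the minimum is read as $n$ when $T_v=\infty$. Extend $\varphi_c$ by zero outside $\mathcal U$, and let $\mathsf N$ be the centered normal law of variance $n$. Since $0\le\varphi_c\le n$ and translation is continuous in $L^1$,
\begin{equation}\label{loc}
\int\varphi_c(u)\pi(u)du=\iint\varphi_c(u+h/\sqrt v)\,\mathsf N(dh)\,\pi(u)du+o(1).
\end{equation}

{\it Step 2: reduction to estimation.} Fix an interior point $u$ with $\beta:=-2\dot R_u/R_u^2\ne0$. Put
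\[
u_h=u+\frac h{\sqrt v},\qquad t=\frac{(1+1/n)v}{\mu_u},\qquad l(h)=\min\Big\{n,\frac{R_u\beta^2h^2}{2\mu_u}\Big\}.
\]
Let $\tilde h=\sqrt v(\ell_v-b_u^\circ)/(L\beta)$ if $T_v\le t$, and $\tilde h=0$ otherwise. This variable is determined by the seed and the path up to time $t$.

Fix $h$. Proposition \ref{shape}(a) gives $b^\circ_{u_h}-b^\circ_u=L(\beta h+o(1))/\sqrt v$. We also have $\eta=O(c^2)$ and $L/\sqrt v\to0$. By Proposition \ref{shape}(b), on $\{T_v\le t\}$ the minimum in $\varphi_c(u_h)$ is therefore at least $l(\tilde h-h)-o(1)$.

By the inequalities of Chebyshev and Lundberg, $\inf_{s\ge t}Y_s\ge v+\Lambda$ with $\P_{u_h}$-probability tending to one. On that event, $T_v>t$ implies $T_v=\infty$ or $\ell_v\ge\Lambda$, so the minimum equals $n$. Using \eqref{lund}, we conclude that
\begin{equation}\label{est}
\varphi_c(u_h)\ge\E_{u_h}\big[\1_{S_t}\,l(\tilde h-h)\big]-o(1).
\end{equation}

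{\it Step 3: the Gaussian limit.} By Girsanov's theorem and a second order expansion of the logarithm, the log-likelihood ratio of $\P_{u_h}$ to $\P_u$ up to time $t$ equals $h\Delta-h^2\mathcal I/2$, plus a term tending to zero in $\P_u$-probability. Here
\[
\mathcal I=\frac{(1+1/n)I_u}{\mu_u},\qquad \Delta=\frac1{\sqrt v}\Big(-\sigma f_0B_t+\sum_{i\le N_t}\frac{f(Z_i)}{1+uf(Z_i)}-t\int f\,d\nu_0\Big).
\]
Under $\P_u$, the variable $\Delta$ converges in law to $N(0,\mathcal I)$. It is asymptotically independent of $S_t$, because $S_t$ may be replaced by $S_{\sqrt t}$.

For $A>0$, bounded convergence now gives
\[
\int\E_{u_h}[\1_{S_t}l(\tilde h-h)]\,\mathsf N(dh)\ge\E_u\Big[\1_{S_t\cap\{|\Delta|\le A\}}\int l(\tilde h-h)\,e^{h\Delta-h^2\mathcal I/2}\,\mathsf N(dh)\Big]-o(1).
\]
The measure $e^{h\Delta-h^2\mathcal I/2}\mathsf N(dh)$ is a multiple of a normal law of variance $(\mathcal I+1/n)^{-1}$. Let $\varrho_n$ be the mean of $l$ under the centered normal law of this variance. As $l$ is even and nondecreasing in $|h|$, the inner integral is at least $\varrho_n\int e^{h\Delta-h^2\mathcal I/2}\mathsf N(dh)$. Letting $c\to0$ and then $A\to\infty$, we get from \eqref{est}
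\[
\liminf\int\varphi_c(u_h)\,\mathsf N(dh)\ge\phi_u\varrho_n .
\]
As $n\to\infty$, $\varrho_n\to R_u\beta^2/(2I_u)=2\dot R_u^2/(R_u^3I_u)$. Now \eqref{loc} and Fatou's lemma prove \eqref{bayes}.

{\it Step 4: the hardest direction.} Take $f_0=R_0$ and $f(z)=\min\{e^{R_0z}-1,j\}$. Then $\m_u\in\cN$ for small $|u|$, and
\[
\dot R_0=\frac{\sigma^2R_0^2+\int(e^{R_0z}-1)f(z)\,\nu_0(dz)}{\psi_0'(-R_0)} .
\]
Shrink $\mathcal U$ to $0$ and then let $j\to\infty$. By \eqref{var}, the right side of \eqref{bayes} tends to $\phi_0\kappa_0$.
\end{proof}

In the other two regimes the obstruction is a rare large claim.

\begin{thm}\label{low2}
Let $\delta>0$ be small.

(a) If $R_0<\theta\le2R_0$, then $\cR^*\ge L^2c^{2(1-R_0/\theta)}/C_\delta$.

(b) If $\theta<R_0$, then $\liminf_{c\to0}\cR^*/L\ge2\phi_0(1/\theta-1/R_0)$.
\end{thm}

\begin{proof}
Let $\m_1$ be obtained from $\m_0$ by adding to $\nu_0$ an atom of mass $\omega=\delta e^{-\theta z}$ at a point $z$. Then $\m_1\in\cN$. For a strategy $D$, write $\cR_j=\cR(D,\m_j)$. We may assume that $\cR_0\le L^2$.

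The two earnings processes can be coupled so that they agree until an independent exponential time of rate $\omega$. If \eqref{reg} holds in both models, it follows for $0<\beta\le1$ that
\begin{equation}\label{two}
\cR_0+\beta\cR_1\ge\inf_y(g_0+\beta g_1)(y)\int_0^\infty\E_0e^{-(c+\omega)T_v}dv\ge\inf_y(g_0+\beta g_1)(y)\,\frac{\mu_0\phi_0-o(1)-C\omega/c}{c}.
\end{equation}
For the last step we used $e^{-(c+\omega)t}\ge e^{-ct}-(\omega/c)e^{-ct/2}$, and the bound $C/c$ for the value at discount rate $c/2$. This constant depends only on $\m_0$.

(a) Take $z=L/\theta$, so that $\omega=\delta c$, and put $h=\omega e^{R_0z}=\delta c^{1-R_0/\theta}$. We show in the Appendix that
\begin{equation}\label{shift}
b_1^\circ-b_0^\circ=(1+o(1))\frac{Lh}{R_0|\psi_0'(-R_0)|}\Big(\frac2{R_0}-\frac1\theta\Big).
\end{equation}
As $R_1\le R_0<\theta$, both models have $\eta\le Cc^{2\theta/R_0-2}=o(h^2)$. Proposition \ref{shape}(b) thus gives $g_0+g_1\ge c(Lh)^2/C$ everywhere. Apply \eqref{two} with $\beta=1$.

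(b) Take $z=(2-\e)L/\theta$, where $\e\in(0,1)$ satisfies $(2-\e)/\theta>2/R_0$. Then $\omega=\delta c^{2-\e}$. By Assumption \ref{ass}, Proposition \ref{shape} applies to $\m_0$, with a larger exponent in place of $\theta$.

Expand $1/(\psi_0(s)-c-\omega+\omega e^{-sz})$ in powers of $e^{-sz}$. This shows that on $[0,z)$ the function $W_1$ equals the scale function of $\m_0$ at discount rate $c+\omega$. Hence $W_1'\ge(c+\omega)\mu_0^{-2}(1-O(cL))$ there. On the other hand, $\mu_1=\mu_0-o(c)$, so \eqref{wup} gives $w_1\le c\mu_0^{-2}(1+O(cL))$. Therefore
\[
g_1(y)\ge\delta c^{1-\e}/2,\qquad y<z .
\]
In particular, the minimizers of $W_1'$ exceed $x$, and \eqref{reg} holds for $\m_1$. For $y\ge z$, Proposition \ref{shape}(b) gives
\[
g_0(y)\ge(1-o(1))\frac c{\mu_0}\Big(z-\frac{2L}{R_0}\Big).
\]
So the same lower bound holds for $g_0+g_1/L$ everywhere. By \eqref{two} with $\beta=1/L$,
\[
(1+1/L)\max\{\cR_0,\cR_1\}\ge(\phi_0-o(1))(z-2L/R_0).
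\]
Let $c\to0$ and then $\e\to0$.
\end{proof}

The proof of Theorem \ref{main} is now complete, apart from the two computations in the Appendix.

\section{The Diffusion Model Revisited}

We close with three consequences for the diffusion setting of \cite{BGMW}, with unrestricted dividends.

\begin{eg}[Unknown constant drift]
Let $\nu=0$. Then $R=2\mu/\sigma^2$ and $\kappa=\sigma^4/\mu^3$. Let $\mu$ have any prior density $\pi$ with compact support in $(0,\infty)$. Theorem \ref{up1}(a), together with Theorem \ref{low1} for $f=0$ and $f_0=1$, gives
\[
\inf_D\int\cR(D,\mu)\,\pi(\mu)d\mu=(1+o(1))\,cL^3\int\big(1-e^{-2\mu x/\sigma^2}\big)\frac{\sigma^4}{\mu^3}\,\pi(\mu)d\mu .
\]
This is the amount a Bayesian insurer would pay to be told its drift. The strategy $\hat D$ attains it for all such priors simultaneously.
\end{eg}

\begin{eg}[Learning only the diffusion approximation]
Let $\m$ satisfy Assumption \ref{ass}, with $\nu\ne0$. The Brownian model with the same mean and variance has Lundberg exponent $\tilde R=2\mu/(\sigma^2+\int z^2\nu(dz))>R$. Its optimal barrier is $\tilde b=2L/\tilde R+O(1)$. In the true model this barrier earns $V/(1+g(\tilde b))$, and $g(\tilde b)$ is of order $c^{2R/\tilde R-1}$ by \eqref{linex}. Thus even exact knowledge of the diffusion coefficients leads to a regret of order
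\[
\min\{c^{-1},\ c^{-2(1-R/\tilde R)}\}.
\]
If $2R<\tilde R$, the fraction of the value that is earned tends to zero.

For instance, take exponential claims of mean one arriving at rate $\lambda$, with $\sigma=0$ and $p=(1+\rho)\lambda$, $0<\rho<1$. Then $R=\rho/(1+\rho)$ and $\tilde R=\rho$. The diffusion barrier has regret of order $c^{-2\rho/(1+\rho)}$. The regret of $\hat D$ is at most $(\phi\kappa+o(1))cL^3$, with $\kappa=4(1+\rho)/(\lambda\rho^3(1-\rho))$.
\end{eg}

The algorithm of \cite{BGMW} also allows a state-dependent drift. In that setting one lifetime is not enough for vanishing regret, because a firm can spend only a bounded expected time near ruin.

\begin{prop}
Let $\mu,\sigma>0$, and let $k\ge0$ be a nonzero smooth function supported in $[0,1]$. For $j=0,1$, let $\cR_j(D)$ be the regret when $dY_t=(\mu+jk(X_t))dt+\sigma dB_t$ in the weak sense. Then
\[
\liminf_{c\to0}\,\inf_D\,\max\{\cR_0(D),\cR_1(D)\}>0 .
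\]
\end{prop}

\begin{proof}
Let $W_j$ solve $\sigma^2W_j''/2+(\mu+jk)W_j'=cW_j$, with $W_j(0)=0$ and $W_j'(0)=1$. Proposition \ref{ident} holds for $W_j$, with the same proof. Let $\Phi$ and $-R_c$ be the roots of $\sigma^2s^2/2+\mu s=c$. On $[1,\infty)$ we have $W_j(y)=\alpha_j(e^{\Phi y}-\beta_je^{-R_cy})$, with $\beta_0=1$.

As $c\to0$, $W_j'(y)\to\exp\{-2\sigma^{-2}\int_0^y(\mu+jk)\}$ locally uniformly. Hence $\alpha_1$ has a positive limit and $\beta_1$ has a limit in $(0,1)$. So on $[1,\infty)$ the function $g_1$ is a translate of $g_0$, by an amount with a positive finite limit. Proposition \ref{shape}(b) now gives $g_0+g_1\ge c/C$ on $[0,\infty)$.

Under $\P_0$, whenever $X\le1$, ruin follows within one unit of time with conditional probability at least $\P(\mu+\sigma B_1<-1)$. Thus $\E_0\int_0^\tau\1_{\{X_t\le1\}}dt\le C$ for every strategy. Let $\mathcal Z$ be the Girsanov density process of $\P_1$ with respect to $\P_0$, stopped at ruin. By Doob's inequality, $\E_0\sup_t|\ln\mathcal Z_t|\le C$.

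The variable $K=c\int e^{-ct}dD_t$ is bounded in $L^2(\P_0)$, since $D_t\le x+\sup_{s\le t}Y_s$. If $\cR_0\le1$, then $\E_0K\ge1/C$. By the inequalities of Markov and Cauchy--Schwarz, there is a fixed $\e>0$ such that $\E_0[K;\,\inf_t\mathcal Z_t\ge\e]\ge1/(2C)$. By \eqref{reg}, $\cR_0+\cR_1\ge\E_0[K\inf_t\mathcal Z_t]/C$, which is bounded away from zero.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{shape}}

We refine the classical approximation of $W$ by two exponentials, keeping track of its dependence on the model.

{\it Step 1: zeros.} The formula preceding \eqref{dpsi} shows that $\operatorname{Re}(\psi_0(s)/s)\ge\psi_0(r)/r>0$ when $r=\operatorname{Re}s>-R_0$, the quotient being $\mu_0$ at the origin. Suppose that $\operatorname{Re}s=-R_0$ and $s\ne-R_0$. Then $\psi_0(s)/s$ has positive real part if $\nu_0\ne0$, and nonzero imaginary part if $\nu_0=0$. Also $\psi_0(s)/s=p_0+\sigma^2s/2+O(1/|s|)$ at infinity in $\operatorname{Re}s\ge-\theta$. So, for $\gamma$ close to $R_0$, the only zeros of $\psi_0$ in $\operatorname{Re}s\ge-\gamma$ are the simple zeros $0$ and $-R_0$.

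Fix two small discs around these points, of radius less than $\iota:=(\gamma-R_0)/2$. Let $\delta_0$ be small, and let $c$ lie in a small complex disc around $0$. By \eqref{dpsi} and Rouch\'e's theorem, for $\m\in\cM$ the function $\psi-c$ has exactly one zero in each of the two discs. We call them $\Phi$ and $-R_c$. On the rest of the half-plane,
\begin{equation}\label{away}
|\psi(s)-c|\ge(1+|s|)/C .
\end{equation}
The zeros are given by the contour integrals $\frac1{2\pi i}\oint s\psi'(s)(\psi(s)-c)^{-1}ds$. They are therefore analytic in $c$ and Lipschitz in $\m$. By Cauchy's estimates, for small $c>0$ the quantities
\begin{equation}\label{list}
R,\qquad \Phi/c,\qquad (R_c-R)/c,\qquad \psi'(\Phi),\qquad |\psi'(-R_c)|
\end{equation}
are Lipschitz on $\cM$ and lie between two positive constants, uniformly in $c$. Moreover, $\Phi=c/\mu+O(c^2)$ and $a=c/\mu^2+O(c^2)$.

{\it Step 2: expansion of $W$.} Let $q(s)=\Gamma-ps-\sigma^2s^2/2$. Choose the constant $\Gamma$ so large that $\Gamma\ge\bar\nu(0)+1$ and $q\ge1$ on $[-\theta,1]$ for all $\m\in\cM$. Let $\mathsf n$ be $\nu$ plus an atom of mass $\Gamma-\bar\nu(0)-c$ at the origin, and let $n(s)$ be its Laplace transform. Then $\psi-c=n-q$, and
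\[
\frac1{\psi-c}=-\sum_{j=0}^3\frac{n^j}{q^{j+1}}+\frac{n^4}{q^4(\psi-c)} .
\]
In the strip $-\theta\le\operatorname{Re}s\le1$ we have $|q(s)|\ge(1+|s|)/C$. There $1/q$ is the two-sided Laplace transform of a function $K$ that is a decaying exponential on each half-line. On $[0,\infty)$ its decay rate exceeds $\theta+1/C$, and it vanishes there if $\sigma=0$. For $j\ge2$ the convolution power $K^{*j}$ is thus Lipschitz, with derivative bounded by $Ce^{-\theta y^+}$. Hence $F=-\sum_{j=0}^3K^{*(j+1)}*\mathsf n^{*j}$ satisfies
\begin{equation}\label{F}
|F'(y)|\le C(1+M_r(\m))^3e^{-ry},\qquad y\ge0,\quad r\in\{\gamma,\theta\}.
\end{equation}
Note that $M_\gamma$ is bounded on $\cM$.

By \eqref{away}, the transform of $W-F$ is $O(|s|^{-5})$ at infinity in the strip $-\gamma\le\operatorname{Re}s\le1$. We invert it on the line $\operatorname{Re}s=1$ and move the line to $\operatorname{Re}s=-\gamma$. At the two poles $n=q$. Thus, for $y\ge0$,
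\[
W(y)=\frac{e^{\Phi y}}{\psi'(\Phi)}+\frac{e^{-R_cy}}{\psi'(-R_c)}+\Upsilon(y)+F(y),\qquad \Upsilon(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=-\gamma}\frac{e^{sy}\,n(s)^4\,ds}{q(s)^4(\psi(s)-c)} .
\]
For two models at distance $d$, each of $\psi$, $q$ and $n$ changes by at most $2|s|d$. So the integrand changes by at most $Cd\,e^{-\gamma y}|s|^{-4}$. Differentiating under the integral, we get
\begin{equation}\label{Ups}
|\Upsilon^{(j)}(y)|\le Ce^{-\gamma y}\quad(0\le j\le3),\qquad |\Upsilon_1''(y)-\Upsilon_2''(y)|\le Cd\,e^{-\gamma y}.
\end{equation}

{\it Step 3: the point $b^\circ$.} Put $A=R_c/|\psi'(-R_c)|$ and
\[
H(y)=W'(y)-F'(y)=ae^{\Phi y}+Ae^{-R_cy}+\Upsilon'(y),\qquad \chi(y)=\frac{\Upsilon''(y)e^{R_cy}}{AR_c}.
\]
We have $\gamma-R_c\ge\iota$. So there is a constant $y_0$ such that on $[y_0,\infty)$ the function $H$ is strictly convex, $|\chi|\le1/2$, and $W'(y)\ge Ae^{-R_cy}/2$. For small $c$ we have $H'(y_0)<0$. Let $b^\circ$ be the unique zero of $H'$ in $(y_0,\infty)$. It satisfies
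\begin{equation}\label{beq}
(R_c+\Phi)\,b^\circ=\ln\frac{R_c^2\,\psi'(\Phi)}{\Phi^2\,|\psi'(-R_c)|}+\ln(1-\chi(b^\circ)).
\end{equation}
By \eqref{list}, the first logarithm is $2L$ plus a bounded Lipschitz function of $\m$. Hence $b^\circ=2L/R+O(1)$.

By \eqref{Ups}, $|\chi'(y)|\le Ce^{-\iota y}$ and $|\chi_1(y)-\chi_2(y)|\le C(1+y)d\,e^{-\iota y}$. Subtracting the equations \eqref{beq} for two models, we first get $|b_1^\circ-b_2^\circ|\le CLd$, and then
\begin{equation}\label{chi}
|\chi_1(b_1^\circ)-\chi_2(b_2^\circ)|\le CLd\,e^{-\iota\min\{b_1^\circ,b_2^\circ\}}\le Cd .
\end{equation}
By \eqref{list}, the function $2L/(R_c+\Phi)-2L/R$ has Lipschitz constant $O(cL)$. It follows that $b^\circ-2L/R$ is Lipschitz, uniformly in $c$.

{\it Step 4: the shape of $W'$.} The equation $H'(b^\circ)=0$ gives $AR_ce^{-R_cb^\circ}=(1+o(1))a\Phi$, and so $H(b^\circ)=a(1+O(cL))$. For $\sqrt L\le y\le\Lambda$ and $\xi=y-b^\circ$ it also gives
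\[
H''(y)=a\Phi\big[(1+o(1))Re^{-R\xi}+O(c)\big].
\]
We integrate twice from $b^\circ$. Since $c\xi^2=o(\cE(\xi))$ on this range, we get $H(y)-H(b^\circ)=(1+o(1))a\Phi\,\cE(\xi)$.

By \eqref{F}, $|F'(y)|\le Cc^2\eta$ for $y\ge b^\circ-1$. For $\sqrt L\le y\le b^\circ-1$ we have instead $|F'(y)|=o(e^{-Ry})=o(c^2\cE(\xi))$. Thus
\[
W'(y)=H(b^\circ)+a\Phi\big[(1+o(1))\cE(\xi)+O(\eta)\big],\qquad \sqrt L\le y\le\Lambda .
\]
For $y\ge\Lambda$ the function $H$ is increasing, so $W'(y)\ge H(\Lambda)-Cc^2\eta$. For $y\le\sqrt L$ we have
\[
e^{-C\sqrt L}/C\le W'(y)\le Ce^{-Ry}\le Cc^2\cE(\xi),
\]
where the lower bound on $[0,y_0]$ comes from \eqref{small}. Hence $w=H(b^\circ)+O(c^2\eta)$, which completes (a). Since $a\Phi/w=(1+o(1))c/\mu$, we obtain (b). Finally, $g(y)=0$ forces $\cE(y-b^\circ)\le C\eta$, and $\eta=o(1)$. This gives (c). \qed

\subsection{Proof of (\ref{shift})}

Here $\psi_1(s)=\psi_0(s)+\omega(e^{-sz}-1)$, with $z=L/\theta$ and $\omega=\delta c$, and $d=d(\m_1,\m_0)\le Cc^{1-\gamma/\theta}$. In both models $R_c=R_0+O(c+d)$, so $\omega e^{R_cz}=(1+o(1))h$. Put $k_0=|\psi_0'(-R_0)|$. When we pass from $\m_0$ to $\m_1$, the terms of \eqref{beq} change as follows.

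\begin{itemize}
\item By the mean value theorem, $R_c$ changes by $-(1+o(1))h/k_0$.
\item The atom adds $\omega ze^{R_cz}$ to $|\psi'(-R_c)|$, and the shift of $R_c$ adds $O(h)$. So $\ln|\psi'(-R_c)|$ changes by $(1+o(1))zh/k_0$.
\item On $[0,\infty)$, both $\psi(s)/s$ and $\psi'(s)$ change by at most $\omega z$. So $\ln\Phi$ and $\ln\psi'(\Phi)$ change by $O(\omega z)=o(h)$.
\item By \eqref{chi}, the last term changes by $O(Lc^{1-\gamma/\theta}c^{(\gamma-R_0)/R_0})$. This is $o(h)$, because $R_0<\theta$.
\end{itemize}

Subtracting the two equations \eqref{beq} and using $b_0^\circ=2L/R_0+O(1)$, we obtain
\[
(R_0+o(1))(b_1^\circ-b_0^\circ)=\frac h{k_0}\Big(\frac{2L}{R_0}-z+o(L)\Big),
\]
which is \eqref{shift}. \qed

\end{document}
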